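\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Agree}{\mathsf{Agree}}
\newcommand{\sign}{\mathrm{sign}}

\title{Robustly-reliable learners from a filtered Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robustly-reliable learner certifies that a prediction is correct even if the training set was poisoned with that very test point in mind. Balcan, Blum, Hanneke and Sharma characterized the points that can be certified. They also proved that, for linear separators under an isotropic log-concave distribution on $\R^d$ with malicious noise rate $\eta$, all but $\tilde O(\sqrt d\,\eta)$ of the probability mass can be certified in polynomial time. The proof of this theorem goes through the multi-phase localization algorithm of Awasthi, Balcan and Long.

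We give a short proof without that algorithm. Our learner is a Perceptron whose update is a robust average of its current mistakes, projected orthogonally to the current weight vector. Beyond elementary probability, the analysis uses only the VC theorem and bounds on log-concave densities in three dimensions. It also gives more: the uncertified mass is $O(\sqrt d\,\eta)$, with no logarithm, and the adversary may choose which examples to replace. In addition, we obtain both directions of the characterization, realizable and agnostic, from one set identity.
\end{abstract}

\section{Introduction}

{\bf Overview:} Low average error is little comfort when an attacker can alter training data in order to flip one chosen prediction. Balcan, Blum, Hanneke and Sharma \cite{BBHS} therefore ask for a certificate with each prediction: a number $\eta$ such that the label is right unless more than an $\eta$ fraction of the data was corrupted. Their central result has two parts.
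\begin{itemize}
\item {\em What can be certified.} The best possible certified region is the set on which all hypotheses with error at most $2\eta$ on the clean sample agree \cite[Theorems 3.3 and 3.5]{BBHS}.
\item {\em What can be certified efficiently.} For linear separators through the origin, under any isotropic log-concave distribution with malicious noise, a polynomial-time learner certifies a region of mass $1-\tilde O(\sqrt d\,\eta)$ \cite[Theorem 4.1]{BBHS}.
\end{itemize}
The first part has a short combinatorial proof. The difficulty is in the second, where one must find a vector within angle about $\eta$ of the target, for all corruptions of the sample at once. For this, \cite[Appendix C]{BBHS} derandomizes the algorithm of \cite{ABL} and retraces its analysis. That algorithm works in phases. Each phase takes fresh examples from a narrower band, reweights them by one convex program, and minimizes a rescaled hinge loss over a smaller ball by another. Its analysis compares clean and reweighted hinge losses in both directions, treats errors inside and outside the band separately, and coordinates several sequences of parameters.

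\smallskip\noindent
{\bf Our Results:} We prove both parts in full, without using any result of \cite{BBHS} or \cite{ABL}, or any other guarantee for robust learning or estimation.
\begin{itemize}
\item Our main contribution is a new proof of the polynomial-time theorem (Theorem~\ref{thm:main}). The mistakes of a linear separator form a wedge. However thin the wedge is, a random mistake has second moment $O(1)$ in every direction. Its mean, after multiplying by the label, is $\Omega(1)$ in the direction in which the separator should turn. So it is enough to estimate the mean mistake to {\em constant} accuracy. This is possible as long as corrupted examples are a small constant fraction of the mistakes, that is, until the error is $O(\eta)$. The classical Perceptron argument then bounds the number of steps. There are no bands, phases, surrogate losses or convex programs, and one event about the clean sample covers all steps and all attacks.
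\item We derive the characterization by applying one identity twice (Theorem~\ref{thm:char}). The gain here is modest, since the original argument was already short: the separate lower-bound constructions for the realizable and agnostic cases are no longer needed.
\end{itemize}

\subsection*{Related Work}

\noindent{\bf Reliable predictions.} Learners that abstain rather than err go back to Rivest and Sloan \cite{RS}. The poisoning model, the agreement-based learner of Section~\ref{sec:char}, and the plan of certifying points far from an approximate separator all come from \cite{BBHS}. Blum and Saless \cite{BS} study a regularized version of the model.

\smallskip\noindent
{\bf Linear separators with corrupted examples.} Klivans, Long and Servedio \cite{KLS} combined spectral outlier removal with averaging and boosting, and obtained error that is a fractional power of $\eta$. Error $O(\eta)$ is due to \cite{ABL}, as is the idea of removing outliers {\em locally}. We keep that idea, with the set of mistakes in place of a band. Shen \cite{Shen} sharpened the analysis of the same algorithm to get near-optimal sample complexity, and extended it to nasty noise when the data arrive in several batches. The proofs of the $O(\eta)$ bound known to us for this setting all use band localization. On the hypercube, Diakonikolas, Iakovidis and Ma \cite{DIM} use the second-moment matrix of the mistakes for a different purpose, to select regions on which a hinge-loss minimizer can be trusted.

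\smallskip\noindent
{\bf Perceptron and gradient methods.} Our potential argument is Novikoff's \cite{Nov}. Averaging mistakes to withstand random label noise appears in \cite{Byl,BFKV}. When only labels are corrupted, simple iterative methods on the sphere are known \cite{YZ,DKTZ,DDKWZ}; see also \cite{WZD}, and \cite{Zheng} for a compact version of the argument of \cite{DKTZ}. The closest to ours are \cite{DKTZ}, which lower bounds a tangential gradient by a planar calculation and controls noise by Cauchy--Schwarz, and \cite{DDKWZ}, which uses tangential Perceptron-type updates. They focus on the decision boundary through a sigmoid or a band of tuned width, and they do not allow corrupted instances.

\smallskip\noindent
{\bf Robust averaging.} Lemma~\ref{lem:filter} is an uncentered form of the standard spectral filter \cite{DKKLMS,SCV,DHL}. It is not new, and we include its short proof. Using a robust mean as the step of an iterative method is the approach of \cite{PSBR}; see also \cite{Sever}.

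\section{Formal Setup}

{\bf Setup.} Let $\cH$ be a class of functions $\cX\to\{\pm1\}$. A sample is a multiset of $m$ labeled examples. For a sample or distribution $T$, let $\cH_a(T)$ be the set of hypotheses with error at most $a$ on $T$. For $H\subseteq\cH$, let $\Agree(H)$ be the set of points on which no two members of $H$ differ. We write $\cD$ for the law of $(x,h^*(x))$, where $x\sim\cD_X$ and $h^*\in\cH$ is the target.

\smallskip\noindent
{\bf Adversary.} The set $\cA_\eta(S)$ consists of all samples obtained by replacing at most $\eta m$ examples of $S$ with arbitrary ones. This is nasty noise \cite{BEK}. The relation is symmetric in the two samples, and $\cA_\eta(S)$ is empty for $\eta<0$. Under malicious noise \cite{Val,KL} of rate $\eta$, each index is placed in a set $J$ independently with probability $\eta$. The adversary then picks any member of $\cA^{mal}(S,J)$, the set of samples that agree with $S$ outside $J$.

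Given a sample $S'$ and a point $x$, a learner returns a label and a level, $\cL_{S'}(x)=(y,\eta')$. Level $-1$ means that it abstains. The following notions are those of \cite{BBHS}.

\begin{definition}\label{def:rr}
A learner is {\bf robustly-reliable with tolerance $\nu\ge 0$} if, whenever $\cL_{S'}(x)=(y,\eta')$ and $S'\in\cA_{\eta'}(S)$, every $h\in\cH_\nu(S)$ has $h(x)=y$. The realizable case is $\nu=0$. The {\bf robustly-reliable region} $\RR^\cL(S,\eta)$ is the set of points that receive level at least $\eta$ for every $S'\in\cA_\eta(S)$.
\end{definition}

\begin{definition}\label{def:mal}
A learner is {\bf $(1-\delta)$-probably robustly-reliable against malicious noise} of rate $\eta$ under $\cD_X$ if the following holds for every target. With probability at least $1-\delta$ over $S\sim\cD^m$ and $J$, for every $S'\in\cA^{mal}(S,J)$, all predictions of $\cL_{S'}$ with level at least $\eta$ are correct. The region $\RR^\cL_{mal}(S,J,\eta)$ is the set of points that receive level at least $\eta$ for every $S'\in\cA^{mal}(S,J)$.
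\end{definition}

Since examples are real vectors, running time counts arithmetic operations on reals, including comparisons and square roots. We use two standard facts. Neither concerns noise or algorithms.

\begin{fact}[VC theorem; see {\cite[Theorem 4.10]{AB}}]\label{fact:vc}
Consider a family of sets of VC dimension $k$ and $m$ i.i.d.\ points. With probability at least $1-\delta$, the empirical frequency of every set in the family is within $O\big(\sqrt{(k+\log(1/\delta))/m}\big)$ of its probability. Intersections of two affine halfspaces in $\R^d$ have $k=O(d)$.
\end{fact}

\begin{fact}[\cite{LV,KLT}; see {\cite[Lemma 2(b),(c)]{BL}}]\label{fact:density}
There are absolute constants $c,C>0$ such that the projection of an isotropic log-concave distribution onto any three-dimensional subspace has a density $f$ with
\[ c\,\one[\|x\|\le c]\;\le\; f(x)\;\le\; Ce^{-c\|x\|}. \]
\end{fact}

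When $d<3$, we apply Fact~\ref{fact:density} after appending independent standard Gaussian coordinates to $x$ and zeros to all other vectors.

\section{Optimal Robustly-Reliable Learners for General Classes}\label{sec:char}

We begin with the characterization. Only whole examples can be replaced, so in this section budgets $\eta$ lie in $\{0,1/m,\dots,1\}$, as they implicitly do in \cite[Section 3]{BBHS}.

\begin{theorem}\label{thm:char}
For any class $\cH$, any robustly-reliable learner $\cL$ with tolerance $\nu$, any budget $\eta$ and any sample $S$ with $\cH_\nu(S)\neq\emptyset$,
\[ \RR^\cL(S,\eta)\subseteq\Agree\big(\cH_{\nu+2\eta}(S)\big). \]
Moreover, one such learner attains equality for all these $S$ and $\eta$.
\end{theorem}

\begin{proof}
Replacing an example changes the number of errors of a hypothesis by at most one, and flipping the label of an error lowers that number by one. So for every sample $T$ and every $a\ge0$,
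\begin{equation}\label{eq:union}
\bigcup_{T'\in\cA_\eta(T)}\cH_a(T')=\cH_{a+\eta}(T).
\end{equation}
By \eqref{eq:union} with $T=S'$ and $a=\nu$, Definition~\ref{def:rr} permits the output $(y,\eta)$ exactly when all of $\cH_{\nu+\eta}(S')$ labels $x$ by $y$. A higher level only strengthens the requirement. Hence the points given level at least $\eta$ lie in $\Agree(\cH_{\nu+\eta}(S'))$, with equality for the learner that always reports the largest permitted budget, and abstains if there is none.

Now intersect over $S'\in\cA_\eta(S)$. The sets $\cH_{\nu+\eta}(S')$ share a member, namely any $h^*\in\cH_\nu(S)$. So the intersection of their agreement regions is the agreement region of their union. By \eqref{eq:union}, this union is $\cH_{\nu+2\eta}(S)$.
\end{proof}

\begin{remark}
If $S$ is labeled by $h^*$, then $\cH_{2\eta}(S)$ is the empirical ball of radius $2\eta$ around $h^*$. So $\nu=0$ gives Theorems 3.3 and 3.5 of \cite{BBHS}, and general $\nu$ gives the matching bounds of their Theorems 6.2 and 6.3. The distributional forms follow from Fact~\ref{fact:vc}: once $m\ge C'({\rm VCdim}(\cH)+\log(1/\delta))/\epsilon^2$ for a suitable constant $C'$, we have $\cH_{a-\epsilon}(\cD)\subseteq\cH_a(S)\subseteq\cH_{a+\epsilon}(\cD)$ with probability $1-\delta$. The second use of \eqref{eq:union} is already in their upper-bound proof. The first use replaces their lower-bound constructions.
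\end{remark}

\section{Efficient Robustly-Reliable Learners for Linear Separators}\label{sec:main}

From now on $\cD_X$ is isotropic log-concave on $\R^d$ and, as in \cite[Theorem 4.1]{BBHS}, the hypotheses are $x\mapsto\sign(w\cdot x)$. The target has unit normal $w^*$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $0<\delta\le1/2$. There is a deterministic learner $\cL$ with running time ${\rm poly}(m,d,1/\epsilon)$, and a bound $m_0=O\big(d^3\epsilon^{-2}\log^5(d/(\epsilon\delta))\big)$, such that for every isotropic log-concave $\cD_X$, every target and every $m\ge m_0$, the following hold with probability at least $1-\delta/2$ over $S\sim\cD^m$.
\begin{enumerate}
\item[(i)] For all $S'\in\cA_\epsilon(S)$ and all $x$, either $\cL_{S'}$ abstains at $x$ or $\cL_{S'}(x)=(h^*(x),\epsilon)$.
\item[(ii)] $\Pr_{\cD_X}[\RR^\cL(S,\epsilon)]\ge1-O(\sqrt d\,\epsilon)$.
\end{enumerate}
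Furthermore, for $\epsilon=2\eta$ the learner is $(1-\delta)$-probably robustly-reliable against malicious noise of rate $\eta$, and with probability at least $1-\delta$,
\[ \Pr_{\cD_X}\big[\RR^\cL_{mal}(S,J,\eta)\big]\ge1-O(\sqrt d\,\eta). \]
All implied constants are absolute.
\end{theorem}

The last assertion is Theorem 4.1 of \cite{BBHS}, with $O$ in place of $\tilde O$. (For $\eta>1/2$, always abstaining meets the bound.)

\subsection{The mean of the mistakes}

Represent an example $(x,y)$ by $z=yx$, so that clean examples satisfy $w^*\cdot z=|w^*\cdot x|\ge0$. For $w\ne0$, let $\theta(w)\in[0,\pi]$ be its angle to $w^*$, and put
\[ p(w)=\Pr_{\cD}[w\cdot z\le0],\qquad \phi_w(z)=z\,\one[w\cdot z\le0]. \]

\begin{lemma}\label{lem:wedge}
There is an absolute constant $K\ge1$ such that for every $w\ne0$, with $\theta=\theta(w)$ and $p=p(w)$:
\begin{enumerate}
\item[(a)] $\theta/K\le p\le K\theta$.
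\item[(b)] $\E[(v\cdot\phi_w(z))^2]\le Kp$ for every unit vector $v$.
\item[(c)] If $0<\theta\le\pi/2$, and $u\perp w$ is the unit vector with $w^*=\cos\theta\,\frac{w}{\|w\|}+\sin\theta\,u$, then $\E[u\cdot\phi_w(z)]\ge p/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Project $x$ onto a three-dimensional subspace $V$ containing $w,w^*,v$, and let $P\subset V$ be a plane containing $w,w^*$. Up to a null set, $w\cdot z\le0$ means that the component $x_P$ of $x$ in $P$ lies in one of two opposite sectors of angle $\theta$. Call this region of $V$ the wedge $W$. Any function $F\ge 0$ on $V$ that is invariant under rotations of $P$ satisfies $\int_WF=\frac\theta\pi\int_VF$. Taking $F=c\,\one[\|x\|\le c]$ and then $F=C(1+\|x\|^2)e^{-c\|x\|}$, Fact~\ref{fact:density} gives
\[ p=\Omega(\theta)\qquad\text{and}\qquad p+\E[(v\cdot\phi_w(z))^2]=O(\theta). \]
This proves (a) and (b).

For (c), if $w\cdot z\le0$ then $\sin\theta\,(u\cdot z)=w^*\cdot z-\cos\theta\,(w\cdot z)/\|w\|\ge0$. So $u\cdot\phi_w(z)=|u\cdot x|\,\one[x\in W]$ almost surely. Each sector has an edge on the line $\R u=P\cap w^\perp$. On the half of the sector next to that edge we have $|u\cdot x|\ge\|x_P\|/\sqrt2$, because $\theta/2\le\pi/4$. Integrating the rotation-invariant function $c\,\one[\|x\|\le c]\,\|x_P\|/\sqrt2$ over this half of $W$ gives $\E[u\cdot\phi_w(z)]=\Omega(\theta)=\Omega(p)$.
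\end{proof}

Call a clean sample $z_1,\dots,z_m$ {\em typical} if, for all $w\ne0$ and all unit $v$, the sample averages of
\[ \one[w\cdot z\le0],\qquad v\cdot\phi_w(z),\qquad (v\cdot\phi_w(z))^2 \]
are within $\epsilon$ of their expectations. This is the only property of $S$ that we use.

\begin{lemma}\label{lem:typical}
For a suitable $m_0$ as in Theorem~\ref{thm:main} and all $m\ge m_0$, the sample is typical with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:vc}, with probability $1-\delta/4$ all sets $\{z:w\cdot z\le0\}$ and $\{z:w\cdot z\le0,\ v\cdot z>t\}$ have frequency within $\alpha=O\big(\sqrt{(d+\log(1/\delta))/m}\big)$ of their probability. By Fact~\ref{fact:density}, $\Pr[|v\cdot z|>t]=O(e^{-ct/2})$ for unit $v$. A union bound over the $md$ coordinates then shows that, with probability $1-\delta/4$, every $\|z_i\|$ is at most $R=C_1\sqrt d\log(md/\delta)$, where $C_1$ is a large constant. For $j\in\{1,2\}$ write
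\[ \max\{v\cdot\phi_w(z),0\}^j=\int_0^\infty jt^{j-1}\,\one[w\cdot z\le0,\ v\cdot z>t]\,dt. \]
On $t\le R$, the sample average and the expectation differ by at most $\alpha R^j$. The range $t>R$ contributes nothing to the former and at most $1/m$ to the latter. Treating $-v$ in the same way, all three deviations are at most $2\alpha R^2+2/m$. This is at most $\epsilon$ for $m\ge m_0$.
\end{proof}

The mean of the mistakes will be estimated by the spectral filter.

\begin{lemma}\label{lem:filter}
There is a deterministic polynomial-time procedure that, given $b_1,\dots,b_m\in\R^d$ and $\Lambda>0$, returns a vector $\hat\mu$ with the following property. If $a_i=b_i$ for all but at most $\epsilon m$ indices, and $\frac1m\sum_i(v\cdot a_i)^2\le\Lambda$ for all unit $v$, then $\|\hat\mu-\frac1m\sum_ia_i\|\le3\sqrt{\epsilon\Lambda}$.
\end{lemma}

\begin{proof}
Start with weights $q_i=1$. While some unit $v$ has $\frac1m\sum_iq_i(v\cdot b_i)^2>2\Lambda$, update all the weights by
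\[ q_i\leftarrow q_i\Big(1-\frac{(v\cdot b_i)^2}{\max_{j:\,q_j>0}(v\cdot b_j)^2}\Big). \]
Then return $\hat\mu=\frac1m\sum_iq_ib_i$. Finding $v$ is a test of positive semidefiniteness, which symmetric Gaussian elimination performs. Weights stay in $[0,1]$ and each pass sets a positive weight to zero, so there are at most $m$ passes.

Let $I=\{i:a_i\ne b_i\}$. In a pass, index $i$ loses weight proportional to $q_i(v\cdot b_i)^2$. These terms sum to more than $2\Lambda m$, and those outside $I$ sum to at most $\Lambda m$. So the indices outside $I$ lose less than those in $I$, which can lose at most $\epsilon m$ in total. For the final weights, set $r_i=1-q_i$ outside $I$ and $r_i=1$ on $I$. Then $\sum_ir_i\le2\epsilon m$ and
\[ \sum_iq_ib_i-\sum_ia_i=\sum_{i\in I}q_ib_i-\sum_ir_ia_i. \]
By Cauchy--Schwarz, the inner product of the right side with any unit vector is at most
$\sqrt{\epsilon m\cdot2\Lambda m}+\sqrt{2\epsilon m\cdot\Lambda m}\le3m\sqrt{\epsilon\Lambda}$.
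\end{proof}

\subsection{The algorithm and its analysis}

Let $z'_1,\dots,z'_m$ represent the given sample $S'$, and set $T=\lceil2/\epsilon^2\rceil$ and $\rho=402K^4\epsilon$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sc Filtered Perceptron.} For each starting vector $w\in\{e_1,-e_1\}$, repeat $T$ times:
\begin{enumerate}
\item Let $p'$ be the fraction of indices with $w\cdot z'_i\le0$. If $p'\le400K^3\epsilon$, halt with $\hat w=w/\|w\|$.
\item Compute $\hat\mu$ by Lemma~\ref{lem:filter}, with $b_i=\phi_w(z'_i)$ and $\Lambda=2Kp'$.
\item Let $g$ be the component of $\hat\mu/p'$ orthogonal to $w$, and set $w\leftarrow w+g$.
\end{enumerate}
{\bf Prediction.} Output $(\sign(\hat w\cdot x),\epsilon)$ if $|\hat w\cdot x|>\rho\|x\|$. Abstain otherwise, or if no $\hat w$ was found.
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $g\perp w$, the norm of $w$ never decreases, so the algorithm is well defined. It calls the filter at most $2T$ times and thus runs in polynomial time. By Lemma~\ref{lem:typical}, it suffices to prove (i) and (ii) for typical $S$. Fix such an $S$ and any $S'\in\cA_\epsilon(S)$, indexed so that $z'_i=z_i$ for all but at most $\epsilon m$ indices. Then for every $w\ne0$,
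\begin{equation}\label{eq:p}
|p'-p(w)|\le2\epsilon.
\end{equation}

\noindent{\em Each update makes progress.} Suppose that $w^*\cdot w\ge0$ and that Step 1 does not halt, so $\epsilon<p'/(400K^3)$. Write $p=p(w)$, $\theta=\theta(w)$ and $\mu=\E[\phi_w(z)]$. By \eqref{eq:p}, $\frac34p'\le p\le\frac54p'$. By Lemma~\ref{lem:wedge}(a), $\theta\ge p/K\ge300K^2\epsilon$.

By Lemma~\ref{lem:wedge}(b) and typicality, the vectors $a_i=\phi_w(z_i)$ have second moment at most $Kp+\epsilon\le2Kp'$ in every direction, and their average is within $\epsilon$ of $\mu$. So Lemma~\ref{lem:filter} gives
\[ \|\hat\mu-\mu\|\le3\sqrt{2K\epsilon p'}+\epsilon\le\frac{p'}{4K}. \]
Lemma~\ref{lem:wedge}(b) and Cauchy--Schwarz give $\|\mu\|\le\sqrt K\,p$. With $u$ as in Lemma~\ref{lem:wedge}(c), we also have $u\cdot\mu\ge p/K\ge3p'/(4K)$, and hence $u\cdot g=u\cdot\hat\mu/p'\ge1/(2K)$. Using $g\perp w$ and $\sin\theta\ge\theta/2$, we conclude that
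\begin{equation}\label{eq:step}
\|g\|\le2K\qquad\text{and}\qquad w^*\cdot g=\sin\theta\,(u\cdot g)\ge\frac{\theta}{4K}\ge2K\epsilon.
\end{equation}

\noindent{\em The algorithm halts near $w^*$.} Suppose that neither run halts. One starting vector has $w^*\cdot w\ge0$, and by \eqref{eq:step} this persists throughout its run. Each update adds at least $2K\epsilon$ to $w^*\cdot w$, and adds $\|g\|^2\le4K^2$ to $\|w\|^2$. After $T$ updates,
\[ 2K\epsilon T\le w^*\cdot w\le\|w\|\le\sqrt{1+4K^2T}\le K\sqrt{5T}. \]
This gives $T\le5/(4\epsilon^2)$, a contradiction. So some $\hat w$ is found. Whichever run produced it, Lemma~\ref{lem:wedge}(a) and \eqref{eq:p} give
\[ \|\hat w-w^*\|\le\theta(\hat w)\le K(400K^3+2)\epsilon\le\rho. \]

\noindent{\em The certified region.} We now have $|\hat w\cdot x-w^*\cdot x|\le\rho\|x\|$ for all $x$. So every prediction made is correct, which is (i). Also, whatever $S'$ is, the learner abstains only inside the fixed set
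\[ B=\{x:|w^*\cdot x|\le2\rho\|x\|\}. \]
To bound its mass, consider the random separator $w=w^*+2\rho G$, where $G\sim N(0,I_d)$. For a nonzero $x\in B$ we have $w\cdot z\le2\rho(\|z\|+G\cdot z)$, so $w\cdot z\le 0$ with probability at least $\Pr[N(0,1)\le-1]>1/7$. Next, $\theta(w)\le\pi\|w-w^*\|$. This is trivial if $\|w-w^*\|\ge1$, and otherwise the angle is acute with sine at most $\|w-w^*\|$. By Fubini's theorem and Lemma~\ref{lem:wedge}(a),
\[ \tfrac17\Pr_{\cD_X}[B]\le\E_G[p(w)]\le2\pi K\rho\,\E\|G\|\le2\pi K\rho\sqrt d. \]
This proves (ii).

\smallskip\noindent{\em Malicious noise.} Let $\epsilon=2\eta$. By a Chernoff bound, $|J|\le\epsilon m$ except with probability $e^{-\eta m/3}\le\delta/2$. In that case $\cA^{mal}(S,J)\subseteq\cA_\epsilon(S)$, and so $\RR^\cL_{mal}(S,J,\eta)\supseteq\RR^\cL(S,\epsilon)$. The remaining claims follow from (i) and (ii).
\end{proof}

\begin{remark}[The role of the projection]
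On the wedge, $w^*\cdot z$ is only $O(\theta)$ on average, so a constant error in the mean mistake could swamp the progress of an ordinary Perceptron step. After projection, $w^*\cdot g=\sin\theta\,(u\cdot g)$, and the factor $\sin\theta$ multiplies signal and error alike. This is why constant accuracy suffices at every scale.
\end{remark}

\begin{remark}[The logarithm]
The logarithmic factor in \cite{BBHS} comes from truncating $\|x\|$, following \cite{BL}. Averaging over a random separator avoids the truncation. A related comparison between a disagreement region and the errors of single hypotheses, for smooth classes in the limit of small radius, appears in \cite{Mah}.
\end{remark}

\section{Discussion}

Polynomial-time certification for linear separators rests on two moments of a wedge, a constant-accuracy robust mean, and the Perceptron potential. Since the learner is deterministic and typicality concerns only the clean sample, instance-targeted attacks need no separate treatment. Log-concavity enters only through Fact~\ref{fact:density}, so the proof covers any distribution whose three-dimensional marginals obey such bounds, with constants depending on $c$ and $C$.

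We have not optimized the sample size. It is polynomial, as the theorem of \cite{BBHS} requires, but larger than the $\tilde O(d/\epsilon)$ that localization achieves for PAC learning \cite{Shen}. We also do not revisit the results of \cite{BBHS} on active learning, or their lower bounds for learners that may fail with positive probability.

\end{document}
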